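# When Missing-Feedback Data Hurt: The Minimax Regret of Pooled Feedback-Free Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-supervised batch learning, $n$ logged samples carry feedback and $m$ do not. Aminian et al. (2022) minimize the truncated inverse propensity score (IPS) estimator, with costs in $[-1,0]$, plus a feedback-free regularizer evaluated on the pooled samples. We determine how far any choice of regularizer and threshold can take this method. For finite policy classes, comparators of bounded divergence from the logging policy, and $n$ above a universal constant, we find its minimax expected regret up to universal constants. The rate is nondecreasing in $m$.

Under a chi-square constraint, with two actions and $n$ policies, it deteriorates from $\sqrt{\log n/n}$ at $m=0$ to $n^{-1/3}$ at $m\ge n^{4/3}$. Under a KL constraint, with $n$ actions and $n$ policies, it is $\min\{1,(1+m/n)/\log n\}$, so $n\log n$ missing-feedback samples destroy uniform consistency. The lower bound also holds for self-normalized IPS and with the regularization weight chosen in hindsight. For unnormalized IPS, translating the costs to $[0,1]$ and using a suitable pooled regularizer restores the rate of $m=0$ for every $m$.

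## 1 Introduction

Counterfactual risk minimization selects a policy by minimizing an importance-weighted risk estimate plus a penalty for the unreliability of that estimate (Swaminathan and Joachims, 2015a). Aminian et al. (2022) consider logs in which many samples record a context, an action and a propensity score, but no feedback. They bound the variance of truncated IPS in terms of the KL or reverse KL divergence from the logging policy. These divergences do not involve feedback, so they can be estimated from all samples together. The resulting algorithms are KL-S2BL and WCE-S2BL.

It is natural to try to improve these algorithms through a sharper divergence, a better estimator of it, or more missing-feedback data. We study all such improvements at once, by letting the regularizer be an arbitrary function of the pooled data. It may even use the true context distribution and logging policy.

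The limitation we find comes from pooling itself. Suppose that each of $r$ policies has importance weight $W$ on its own event of logging probability $1/(nr)$. A bounded second moment allows $W\approx\sqrt{nr}$. About one of these events occurs among the known-feedback samples, and it improves one policy's estimate by $W/n\approx\sqrt{r/n}$. A penalty computed on those samples sees which policy was lucky. Once $m\approx nr$, the pool contains such events for a constant fraction of the policies, and the lucky one no longer stands out.

The contributions are as follows.

- We prove a regret lower bound for every pooled feedback-free regularizer with costs in $[-1,0]$ (Theorem 4.1). It covers truncated IPS, related estimators that are linear in the policy, and self-normalized IPS, with tuning in hindsight.
- We prove a matching upper bound for truncated IPS (Theorem 5.2). For $n$ above a universal constant, this gives the minimax rate jointly in $n$, $m$, the number of actions and the number of policies. The result holds for a family of divergences that includes chi-square and, up to an additive constant, KL.
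- We show that the loss is avoidable. IPS with nonnegative costs and an explicit pooled regularizer attains, in expectation, the rate of $m=0$ for all $m$ (Theorem 5.3).

## 2 Related Works

**Feedback-free regularization:** Besides Aminian et al. (2022), penalties that ignore feedback include chi-square and Rényi divergences (Wu and Wang, 2018; Metelli et al., 2018), imitation losses (Ma et al., 2019), distances in parameter space (London and Sandler, 2019) and the pseudo-loss (Wang et al., 2024). These works analyze particular penalties. Zhao et al. (2025) prove upper and lower bounds when the regularized objective is itself the performance measure. We measure unregularized regret and optimize over the regularizer. We know of no earlier lower bound for all pooled regularizers, or of one that increases with $m$.

**Pessimism:** Gabbianelli et al. (2024), Sakhi et al. (2024) and Ryu et al. (2025) obtain regret bounds that are logarithmic in the number of policies and require coverage of the comparator only. The empirical second-moment bound of Sakhi et al. already yields our chi-square upper bound at $m=0$, so that case is not new. Our results quantify what is lost when such a penalty is moved to a larger sample.

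Theorem 5.3 relies on the light lower tail of a nonnegative importance-weighted sum, a standard fact emphasized by Gabbianelli et al. Cost translations are used by Joachims et al. (2018), and Wang et al. (2024) work with nonnegative costs. Cao et al. (2026) relate baseline shifts to pessimism for updates without importance weights.

**Heavy-tailed importance weights:** Rare large values give the empirical mean deviations that are polynomial in the inverse failure probability (Catoni, 2012). Metelli et al. (2021) show this for importance sampling. These single-estimate results are the closest precursors of our construction. They do not address a regularizer that inspects the data and may discard any policy. The function $\varepsilon$ below is essentially the inverse of a sample complexity of Block and Shetty (2026) for estimation under bounded $f$-divergence. Our proof also borrows the exchange of points between two samples from Vapnik and Chervonenkis (1971), and the use of product instances from Assouad (1983).

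## 3 Preliminaries

**Notations:** We write $[s]=\{1,\dots,s\}$, $N=n+m$ and $u_+=\max(u,0)$. Logarithms without a base are natural. The symbol $\asymp$ denotes equality up to constant factors.

**Problem Formulation:** There are $k\ge2$ actions. An instance consists of a context distribution $P_X$, a logging policy $\pi_0$, a cost function $c(x,a)\in[-1,0]$, and a class $\Pi$ of at most $M$ policies, where $M\ge2$. The true risk is $R(\pi)=\mathbb E_{P_X\otimes\pi}[c]$.

The pairs $z_i=(x_i,a_i)$, $i\in[N]$, are i.i.d. from $P_X\otimes\pi_0$. Put $p_i=\pi_0(a_i|x_i)$ and $c_i=c(z_i)$. The known-feedback dataset is $S=(x_i,a_i,p_i,c_i)_{i\le n}$, and the missing-feedback dataset is $S_u=(x_i,a_i,p_i)_{n<i\le N}$. We write $w_\pi=\pi/\pi_0$. Expectations of functions of $z$ are taken under $P_X\otimes\pi_0$.

**Divergence Measures:** Throughout, $g:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing and positive on $(0,\infty)$, with $g(u)/u$ nonincreasing. We fix $C\ge2g(2)$ and define
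$$D_g(\pi)=\mathbb E[w_\pi\, g(w_\pi)],$$
with $D_g(\pi)=\infty$ unless $P_X\otimes\pi\ll P_X\otimes\pi_0$. The choice $g(u)=u$ gives $D_g=1+\chi^2(\pi\|\pi_0)$. For $g(u)=\log(1+u)$, Jensen's inequality gives
$$\mathrm{KL}(\pi\|\pi_0)\le D_g(\pi)\le \mathrm{KL}(\pi\|\pi_0)+\log2.\tag{1}$$

A policy is *covered* if $D_g(\pi)\le C$. We assume that $\Pi$ contains a covered policy, let $\pi^\star$ be a covered policy of least risk in $\Pi$, and set $\mathrm{Reg}(\pi)=R(\pi)-R(\pi^\star)\le1$.

**Pooled Regularizers:** Let $U$ be the multiset of all $N$ triples $(x_i,a_i,p_i)$, and let $X_S$ be the multiset of contexts in $S$. A *pooled regularizer* is any rule that produces a function $\Omega:\Pi\to\mathbb R\cup\{\infty\}$, not identically infinite, from
$$(U,\ X_S,\ \Pi,\ P_X,\ \pi_0)$$
and an independent random seed. The KL, reverse KL and weighted cross-entropy regularizers of Aminian et al. are functions of $U$ and the policy, so they are pooled. Every population divergence is also pooled.

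**Estimators:** For $\nu\ge0$, the truncated IPS estimator is
$$\hat R_\nu(\pi)=\frac1n\sum_{i\le n}\frac{\pi(a_i|x_i)}{\max(\nu,p_i)}\,c_i .$$
Our object of study is
$$\mathfrak R=\inf_{\nu,\,\Omega}\ \sup_{\text{instances}}\ \mathbb E\,\mathrm{Reg}(\hat\pi),\qquad \hat\pi\in\arg\min_{\Pi}\,(\hat R_\nu+\Omega),$$
where $\Omega$ ranges over pooled regularizers. Our bounds hold for every way of breaking ties.

For the lower bound we allow a larger family $\mathcal E$. It consists of self-normalized IPS, $\sum_{i\le n}w_\pi(z_i)c_i/\sum_{i\le n}w_\pi(z_i)$, and all estimators
$$\hat R_h(\pi)=\frac1n\sum_{i\le n}\pi(a_i|x_i)\,h(p_i,c_i),\qquad h(p,-1)<h(p,0)=0 .$$
These include truncated IPS, implicit exploration (Gabbianelli et al., 2024), exponential smoothing of the propensity (Aouali et al., 2023) and linearized logarithmic smoothing (Sakhi et al., 2024).

Let $\mathrm{Sol}(\Omega)$ be the set of policies that minimize $\hat R+\lambda\Omega$ over $\{\Omega<\infty\}$ for some $\hat R\in\mathcal E$ and some $\lambda\ge0$.

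## 4 Lower Bound on the Regret of Pooled Regularization

For $t>0$, define
$$\varepsilon(t)=\max\{u\in(0,1]:u\,g(ut)\le C\},\qquad \kappa(t)=\max\{u\in(0,1]:u\,g(u^2t)\le C\}.$$
For real $r\ge2$, put $t_r=n/\log_rM$ and
$$F_1(r)=r\,\varepsilon(rt_r),\qquad F_2(r)=\kappa(t_r/k).$$
The rate is
$$\Gamma=\max_{2\le r\le\bar r}\min\{F_1(r),F_2(r)\},\qquad \bar r=\min\Big\{M,\ 2+\frac mn\Big\}.\tag{2}$$

The term $F_1$ measures the effect of large weights that the pool conceals. The term $F_2$ is the level above which truncating propensities removes that effect. The size of the missing-feedback dataset enters only through $\bar r$, so $\Gamma$ is nondecreasing in $m$. At $m=0$ it lies between $\varepsilon(t_2)$ and $2\varepsilon(t_2)$.

**Theorem 4.1.** *There are universal constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, $m\ge0$, $k\ge2$ and $M\ge2$. For every pooled regularizer there is an instance on which*
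$$\mathbb E\Big[\min_{\pi\in\mathrm{Sol}(\Omega)}\mathrm{Reg}(\pi)\Big]\ge c_0\,\Gamma .$$
*The instance has finitely many contexts and costs in $\{-1,0\}$. Every $\pi\in\Pi$ is covered and satisfies $\pi\ge\pi_0/2$, and hence $\mathrm{KL}(\pi_0\|\pi)\le\log2$.*

The proof is in Appendix B, and we have not optimized its constants. The minimum is inside the expectation. The bound therefore holds even if an oracle that knows the true risks chooses the estimator, the threshold and $\lambda$ after $\Omega$ has been computed.

**Remark 4.2.** Suppose that the regularizer uses no data other than $X_S$ and $S_u$. Then Theorem 4.1 holds with $\bar r=M$, whatever the value of $m$. Indeed, $S_u$ is independent of $S$, so the regularizer can simulate it from its seed and ignore $U$. We may then apply the theorem with $Mn$ missing-feedback samples. In particular, exact population divergences are subject to the largest value of (2).

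## 5 Optimal Feedback-Free Regularization

Define the pooled empirical divergence
$$\hat D_g(\pi)=\frac1N\sum_{i\le N}w_\pi(z_i)\,g(w_\pi(z_i)).$$
The results of this section hold for all $n\ge1$ and all instances, including those with uncovered policies. They are proved in Appendix C.

**Proposition 5.1.** *Fix $r\ge2$, put $W=t_rF_1(r)$, and let $\hat\pi$ minimize $\hat R_\nu+\frac r{g(W)}\hat D_g$.*

*(a) If $r\ge N/n$ and $\nu=0$, then $\mathbb E\,\mathrm{Reg}(\hat\pi)\le2F_1(r)$.*

*(b) If $F_1(r)\ge F_2(r)$ and $\nu=1/W$, then $\mathbb E\,\mathrm{Reg}(\hat\pi)\le4F_1(r)$.*

**Theorem 5.2.** *We have $\mathfrak R\le8\Gamma$. Consequently $\mathfrak R\asymp\Gamma$ for $n\ge n_0$, with universal constants. If $M\ge2+m/n$, the upper bound is attained with a deterministic multiple of $\hat D_g$ as the regularizer.*

When $M<2+m/n$, one case of our proof uses a regularizer that knows $P_X$ and $\pi_0$.

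With costs in $[-1,0]$, a large weight can only make a policy look better. With costs in $[0,1]$, it can only make the policy look worse. The translation leaves all regrets unchanged, but it takes the estimator outside $\mathcal E$.

**Theorem 5.3.** *Put $t=n/\log M$ and $W=t\,\varepsilon(t)$. Let $\hat\pi$ minimize*
$$\frac1n\sum_{i\le n}w_\pi(z_i)(1+c_i)-\frac1N\sum_{i\le N}\Big(w_\pi(z_i)-\frac{w_\pi(z_i)^2}{W}\Big)_+ .\tag{3}$$
*Then $\mathbb E\,\mathrm{Reg}(\hat\pi)\le\frac32\,\varepsilon(n/\log M)$ for every $m\ge0$.*

## 6 Rates under Chi-Square and KL Divergence

The following corollaries concern large $n$ and are proved in Appendix D.

**Corollary 6.1.** *Let the comparators satisfy $1+\chi^2(\pi\|\pi_0)\le C$, where $C\ge4$. Then*
$$\mathfrak R\asymp\max_{2\le r\le\bar r}\ \min\Big\{1,\ \sqrt{\frac{Cr\log_rM}{n}},\ \Big(\frac{Ck\log_rM}{n}\Big)^{1/3}\Big\}.$$

*(a) Fix $C$, $k\ge2$ and $a>0$, and let $M=n$. With constants depending on $C$, $k$ and $a$,*
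$$\mathfrak R\asymp\begin{cases}\sqrt{\log n/n},&m\le n,\\ n^{-(1-a)/2},&m=\lceil n^{1+a}\rceil,\ a\le1/3,\\ n^{-1/3},&m\ge n^{4/3}.\end{cases}$$

*(b) Let $k\ge n$. Then $\mathfrak R\asymp\min\{1,\sqrt{C\log M/n}\}$ for $m=0$, and $\mathfrak R\asymp\min\{1,\sqrt{CM/n}\}$ for $m\ge Mn$.*

By part (b) and Remark 4.2, with many actions, the exact chi-square penalty needs a sample size at least linear in the number of policies. Its in-sample estimate needs only a logarithmic one.

**Corollary 6.2.** *Let the comparators be the policies with $\mathrm{KL}(\pi\|\pi_0)\le3$. If $k\ge n$ and $\log n\le M\le n$, then*
$$\mathfrak R\asymp\min\Big\{1,\ \frac{1+m/n}{\log n}\Big\}.$$
*The lower bound holds even when both KL divergences are at most $3$ for every policy in $\Pi$.*

In this regime, the regret of pooled regularization can tend to zero uniformly if and only if $m=o(n\log n)$. The learner (3) has expected regret $O(1/\log n)$ for all $m$.

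### 6.1 Discussion

The risk bound of Aminian et al. concerns a fixed policy and is compatible with these results. So are their experiments, since ours are worst-case statements about exact minimizers over finite classes of stochastic policies. Their variants that regularize on $S$ alone correspond to $m=0$.

Theorem 4.1 does not cover feedback-dependent penalties, clipping of the weight $w_\pi$ itself, or unnormalized estimators with translated costs. Self-normalized IPS changes only by a constant under translation, so translation does not remove the lower bound for that estimator.

## 7 Conclusion and Future Works

We determined the minimax regret of truncated IPS with nonpositive costs and a pooled feedback-free regularizer. Missing-feedback samples can improve the estimate of a divergence while concealing which large weights entered the risk estimate. In the worst case, no pooled regularizer compensates for this, whereas translating the costs allows one to do so.

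We leave open a matching upper bound for self-normalized IPS and the sharp dependence on a confidence level. We also do not know whether (2) is attainable from $U$ alone when $M<2+m/n$.

## A Preliminaries

**Lemma A.1.**

1. *The functions $\varepsilon$ and $\kappa$ are nonincreasing and continuous. For $a\ge1$, $\varepsilon(at)\ge\varepsilon(t)/a$ and $\kappa(at)\ge\kappa(t)/a$.*
2. *We have $\kappa\ge\varepsilon$, and $\varepsilon(t)\ge t^{-1/2}$ for $t\ge1$.*
3. *If $\varepsilon(t)<1$, its defining constraint holds with equality. The same is true of $\kappa(t)$.*
4. *For $u\ge0$ and $W>0$, $u\min\{1,u/W\}\le u\,g(u)/g(W)$.*

*Proof.* Monotonicity follows from that of $g$. If $u$ is feasible at $t$, then $u/a$ is feasible at $at$. These two facts give continuity and prove item 1.

Since $u^2\le u$, we have $\kappa\ge\varepsilon$. For $t\ge1$, $t^{-1/2}g(t^{1/2})\le g(1)\le C$, which completes item 2. Item 3 follows from the continuity of $g$. For item 4, use the monotonicity of $g$ when $u\ge W$, and that of $g(u)/u$ when $u<W$. ∎

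In particular, for $L\ge1$ and $t>0$,
$$\min\{L\varepsilon(Lt),\ \kappa(t/k)\}\ge\varepsilon(t).\tag{4}$$

## B Proofs and Details of Section 4

Set $\gamma=10^{-10}$. We first prove a parametrized form of the lower bound.

**Proposition B.1.** *Let $s\ge1$ and $2\le L\le2+m/n$ be integers, and put $t=n/s$. Suppose that*
$$0<\Delta\le\gamma,\qquad \Delta t\ge2L,\qquad 8\Delta\le\min\{L\varepsilon(Lt),\ \kappa(t/k)\}.\tag{5}$$
*For every pooled regularizer there is an instance with $L^s$ policies, with the properties listed in Theorem 4.1, on which $\mathbb E\min_{\mathrm{Sol}(\Omega)}\mathrm{Reg}\ge c_1\Delta$. Here $c_1>0$ is universal.*

### B.1 Construction

Define
$$W=\Delta t,\quad p=\frac1{4W},\quad T=\min\Big\{\frac W4,\frac{k-1}{8\Delta}\Big\},\quad v=\frac W{4T},\quad K=\min\{k-1,\lceil T\rceil\}.$$
Then $W\ge4$, $T\ge1$, $v\ge1$ and $K\le2T$. It follows that
$$Kp\le vKp=\frac K{16T}\le\frac18,\qquad \frac{4\Delta T}K\le\frac12 .$$
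For the last inequality, use $T\le K/(8\Delta)$ if $K=k-1$, and $T\le K$ otherwise.

**Logging policy.** In every context, each of the *rare* actions $1,\dots,K$ has probability $p$. The other $k-K\ge1$ actions, called *default*, share the remaining probability equally.

**Contexts.** Each block $b\in[s]$ contains two kinds of contexts:

- $2^L$ signal contexts $(b,x)$, with $x\in\{0,1\}^L$, each of probability $2^{-L}T/(nKp)$;
- $2L$ decoy contexts $\langle b,\ell,\sigma\rangle$, with $\ell\in[L]$ and $\sigma\in\{0,1\}$, each of probability $1/(2nLp)$.

Over all blocks, the signal contexts have mass $4\Delta T/K\le1/2$ and the decoy contexts have mass $4\Delta\le1/2$. One further context carries the rest.

A *signal sample* is a signal context with a rare action. A *spike* is a decoy context with action $1$. A logged pair is a signal sample of a given block with probability $T/n$, and a spike of that block with probability $1/n$.

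**Policies.** For $j\in[L]^s$, obtain $\pi_j$ from $\pi_0$ by two changes in each block $b$:

- In contexts $(b,x)$ with $x_{j_b}=1$, add $vp$ to the probability of every rare action.
- In contexts $\langle b,j_b,0\rangle$ and $\langle b,j_b,1\rangle$, add $Wp=1/4$ to the probability of action $1$.

The added mass is taken equally from the default actions. They lose at most $1/4$ out of at least $7/8$, so $\pi_j\ge\pi_0/2$.

**Coverage.** The first change gives weight $1+v$ on a set of logging probability $T/(2t)$. The second gives weight $1+W$ on a set of logging probability $1/(tL)$. All other weights are at most $1$. Hence
$$D_g(\pi_j)\le g(1)+\frac{2\Delta}L\,g(2\Delta t)+\frac\Delta4\,g(2v).$$
The first term is at most $C/2$. With $u=\varepsilon(Lt)\ge8\Delta/L$, the second is at most $u\,g(uLt)/4\le C/4$. For the third, we have
$$2v=\max\Big\{2,\frac{4\Delta^2t}{k-1}\Big\}\le\max\Big\{2,\ \kappa(t/k)^2\,\frac tk\Big\}$$
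and $\Delta\le\kappa(t/k)\le1$, so it is also at most $C/4$. Every policy is therefore covered.

**Costs.** Draw $G\in[L]^s$ and $\sigma\in\{0,1\}^s$ independently and uniformly. A signal sample in context $(b,x)$ has cost $-x_{G_b}$. A spike in context $\langle b,\ell,\sigma_b\rangle$ has cost $-1$, for every $\ell$. All other costs are $0$.

The decoy contexts contribute equally to all risks. The fraction of $x$ with $x_{j_b}=x_{G_b}=1$ is $1/2$ if $j_b=G_b$, and $1/4$ otherwise. Thus $\pi_G$ is optimal and
$$\mathrm{Reg}(\pi_j)=\frac{vT}{4n}\,d(j,G)=\frac{\Delta}{16s}\,d(j,G),\tag{6}$$
where $d$ is the Hamming distance. Only the costs depend on $(G,\sigma)$.

### B.2 Pairing outcomes with the same regularizer

Write $\omega=(G,\sigma,z_1,\dots,z_N)$. Call $z_i$ *known* if $i\le n$, and *missing* otherwise. Let $I_b$ be the number of known spikes in block $b$, and $T_b$ the number of known signal samples in that block.

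**Lemma B.2.** *There are a set $\mathcal B(\omega)\subseteq[s]$ and a probability-preserving involution $\omega\mapsto\omega'=(G',\sigma',z')$ such that:*

1. *$U$, $X_S$, $\mathcal B$ and all $I_b,T_b$ are the same at $\omega$ and $\omega'$.*
2. *If $b\notin\mathcal B$, then $G'_b=G_b$.*
3. *If $b\in\mathcal B$, then $G_b'\ne G_b$ and $T_b\le2T$. Moreover, at $\omega$, block $b$ has exactly one known spike of cost $-1$, and its context is $\langle b,G_b',\sigma_b\rangle$.*
4. *$\mathbb P(b\in\mathcal B)\ge1/500$ for every $b$.*

*Proof.* Note that $n\ge t\ge4$ by (5).

*Case $L=2$.* Put $b\in\mathcal B$ if $T_b\le2T$ and block $b$ has exactly two known spikes, one in $\langle b,3-G_b,\sigma_b\rangle$ and one in $\langle b,G_b,1-\sigma_b\rangle$. For every such $b$, replace $(G_b,\sigma_b)$ by $(3-G_b,1-\sigma_b)$, and leave the samples unchanged. This preserves probabilities and the conditions defining $\mathcal B$. It is thus an involution satisfying items 1–3.

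The condition on the spikes has probability
$$n(n-1)(4n)^{-2}(1-1/n)^{n-2}\ge\frac1{16e}.$$
Given this condition, the mean of $T_b$ is at most $T$. Markov's inequality yields $\mathbb P(b\in\mathcal B)\ge1/(32e)$.

*Case $L\ge3$.* Here $m/n\ge L-2\ge L/3\ge1$. Put $b\in\mathcal B$ if the following three conditions hold.

- (i) $I_b=1$, and the known spike has context $u'=\langle b,J,\sigma_b\rangle$ for some $J\ne G_b$. Write $u=\langle b,G_b,\sigma_b\rangle$.
- (ii) $T_b\le2T$. Among samples with context in $\{u,u'\}$, the first known non-spike exists and has context $u$.
- (iii) Among samples with context in $\{u,u'\}$, the first missing spike exists and has context $u$, and the first missing non-spike exists and has context $u'$.

For every $b\in\mathcal B$, exchange the known spike with the missing spike named in (iii). Also exchange the non-spikes named in (ii) and (iii), and set $G_b'=J$. Leave everything else unchanged.

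This operation permutes the i.i.d. samples and changes the uniform variable $G$, so it preserves the probability of the outcome and the multiset $U$. In each such block, the known samples lose and gain one copy of each of $u$ and $u'$, so $X_S$ is preserved. The positions occupied by spikes and by non-spikes with context in $\{u,u'\}$ do not change. Conditions (i)–(iii) therefore hold at $\omega'$, at the same positions, with $u$ and $u'$ interchanged. Different blocks do not interact. The map is thus an involution satisfying items 1–3.

It remains to prove item 4. Condition (i) has probability $(1-1/n)^{n-1}\frac{L-1}{2L}\ge\frac1{3e}$. Condition on it, on $(G,\sigma)$, and on the position and context of the spike. The other $n-1$ known samples are then i.i.d., conditioned not to be spikes of block $b$. In particular, $T_b$ has conditional mean $T$.

An unconditioned sample is a spike with context in $\{u,u'\}$ with probability $1/(nL)$. It is a non-spike with such a context with probability $(4W-1)/(nL)\ge7/n$. For each remaining sample of either type, the choice between $u$ and $u'$ is an independent fair coin. Hence (ii) has conditional probability at least $(1/2-e^{-7})/2$. Independently, (iii) has conditional probability at least $(1-e^{-1/3}-e^{-7})/4$. The product of the three bounds exceeds $1/500$. ∎

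### B.3 Proof of Proposition B.1

Fix the seed of the regularizer. By Lemma B.2, the function $\Omega$ is the same at $\omega$ and $\omega'$.

**Step 1: weighted rewards.** Write $w_j=w_{\pi_j}$ and $Y(j)=\sum_{i\le n}w_j(z_i)|c_i|$. Then
$$Y(j)=\sum_{i\le n}|c_i|+\sum_bY_b(j_b),$$
where $Y_b(j_b)$ is the sum of $(w_j(z_i)-1)|c_i|$ over the known samples of block $b$. Put $Q_b=WI_b+vT_b$. Since $W,v\ge1$,
$$0\le Y_b\le Q_b,\qquad 0\le Y\le2\sum_bQ_b .$$
The binomial second moments satisfy $\mathbb EI_b^2\le2$ and $\mathbb ET_b^2\le2T^2$. Therefore
$$(\mathbb EQ_b^2)^{1/2}\le\sqrt2\,(W+vT)\le2W.\tag{7}$$
For $b\in\mathcal B$, item 3 of Lemma B.2 gives $Y_b(G_b')\ge W$ and $Y_b(G_b)\le2vT=W/2$. Thus, at $\omega$,
$$Y(G')-Y(G)\ge\frac W2\,|\mathcal B|.\tag{8}$$

**Step 2: all estimators nearly rank policies by $Y$.** Define
$$V=\sum_{i\le n}\max_j|w_j(z_i)-1|,\qquad \xi=2\Big(\sum_bQ_b\Big)\min\{1,4V/n\}.$$
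We claim that, for every $\hat R\in\mathcal E$,
$$\hat R(\pi_j)\le\hat R(\pi_{j'})\quad\Longrightarrow\quad Y(j')-Y(j)\le\xi.\tag{9}$$

Every sample with nonzero cost has cost $-1$ and propensity $p$. Hence $\hat R_h(\pi_j)=p\,h(p,-1)Y(j)/n$ is a negative multiple of $Y(j)$, and (9) holds for $\hat R_h$.

Self-normalized IPS equals $-Y(j)/Z(j)$, where $Z(j)=\sum_{i\le n}w_j(z_i)$. We have $Z(j)\ge n/2$ and $|Z(j)-n|\le V$. The hypothesis of (9) therefore gives
$$Y(j')-Y(j)\le Y(j')\Big(1-\frac{Z(j)}{Z(j')}\Big)\le\xi,$$
which proves the claim.

In each context, the policies use at most one action distribution other than $\pi_0$. The conditional mean of $\max_j|w_j-1|$ is twice the mass that this distribution adds. Hence
$$\frac{\mathbb EV}n\le4\Delta\cdot\frac12+\frac{4\Delta T}K\cdot\frac K{8T}=\frac{5\Delta}2 .$$
By Cauchy–Schwarz, (7) and $\min\{1,y\}^2\le y$,
$$\mathbb E\xi\le4sW\sqrt{10\Delta}.\tag{10}$$

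**Step 3: the paired outputs cannot both be good.** Let $\hat\jmath=\hat\jmath(\omega)$ index a policy of least regret in $\mathrm{Sol}(\Omega)$, and put $e_b=\mathbf 1\{\hat\jmath_b\ne G_b\}$. Let $\hat\jmath'$, $e_b'$ and $\xi'$ be the corresponding quantities at $\omega'$.

Suppose first that $\Omega(\pi_{\hat\jmath'})\le\Omega(\pi_{\hat\jmath})$. At $\omega$, the policy $\pi_{\hat\jmath}$ minimizes some $\hat R+\lambda\Omega$ with $\lambda\ge0$, so $\hat R(\pi_{\hat\jmath})\le\hat R(\pi_{\hat\jmath'})$. By (9), $Y(\hat\jmath')-Y(\hat\jmath)\le\xi$. We also have
$$|Y(\hat\jmath)-Y(G)|\le\sum_be_bQ_b,\qquad |Y(\hat\jmath')-Y(G')|\le\sum_be_b'Q_b .$$
Combining these inequalities with (8) gives
$$\frac W2|\mathcal B|\le\sum_b(e_b+e_b')Q_b+\xi+\xi'.\tag{11}$$
If instead $\Omega(\pi_{\hat\jmath'})>\Omega(\pi_{\hat\jmath})$, apply the same argument at $\omega'$. Since $\mathcal B$ and the $Q_b$ are invariant, (11) holds again.

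Now take expectations. The involution preserves probability, so primed and unprimed terms have equal means. Item 4 of Lemma B.2, Cauchy–Schwarz, (7) and (10) give
$$\frac{sW}{1000}\le4W\sqrt{s\,\mathbb E\,d(\hat\jmath,G)}+8sW\sqrt{10\gamma}.$$
Since $8\sqrt{10\gamma}\le1/2000$, we obtain $\mathbb E\,d(\hat\jmath,G)\ge s/8000^2$.

By (6), the expected regret is at least $c_1\Delta$, where $c_1=1/(16\cdot8000^2)$. Average over the seed, and then fix a value of $(G,\sigma)$ for which the expected regret is at least its average. ∎

### B.4 Proof of Theorem 4.1

Let $n_0=(8/\gamma)^2$, and let $r$ attain the maximum in (2). Put
$$s=\min\{\lfloor\log_rM\rfloor,\lfloor n/n_0\rfloor\}\ge1,\qquad t=n/s .$$
Then $\max\{t_r,n_0\}\le t\le2\max\{t_r,n_0\}$. Define
$$H=\min\{\lfloor r\rfloor\,\varepsilon(\lfloor r\rfloor t),\ \kappa(t/k)\},\qquad\Delta=\gamma H,\qquad L=\min\{\lfloor r\rfloor,\ 2+\lfloor64\Delta^2t\rfloor\}.$$
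Clearly $2\le L\le2+m/n$ and $L^s\le M$.

We check (5). By (4) and Lemma A.1, $t^{-1/2}\le H\le1$. Hence $\Delta\le\gamma$ and $\Delta t\ge\gamma\sqrt t\ge8$, and so
$$2L\le4+128\Delta^2t\le\Delta t .$$
Also $8\Delta\le H\le\kappa(t/k)$. If $L=\lfloor r\rfloor$, then $L\varepsilon(Lt)\ge H\ge8\Delta$. Otherwise $L\ge64\Delta^2t$, and $L\varepsilon(Lt)\ge\sqrt{L/t}\ge8\Delta$.

Proposition B.1 now gives the lower bound $c_1\gamma H$. If $t_r\ge n_0$, then $t\le2t_r$ and $\lfloor r\rfloor\ge r/2$, so Lemma A.1 yields $H\ge\Gamma/4$. Otherwise $H\ge(2n_0)^{-1/2}\ge(2n_0)^{-1/2}\,\Gamma$, because $\Gamma\le1$. ∎

## C Proofs and Details of Section 5

Put $q=n/N$. The following lemma compares a sum over $S$ with a sum over the pool.

**Lemma C.1.** *Let $\eta>0$. Suppose that for every $\pi\in\Pi$ the real functions $f_\pi,y_\pi,\psi_\pi$ of $z$, with $y_\pi$ integrable, satisfy pointwise*
$$1-q+qe^{\eta f_\pi}\le(1+q\eta y_\pi)\,e^{q\eta\psi_\pi}.\tag{12}$$
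*Define*
$$B_\pi=\frac1n\sum_{i\le n}f_\pi(z_i)-\frac1N\sum_{i\le N}\psi_\pi(z_i)-\mathbb Ey_\pi .$$
*Then $\mathbb E\max_\pi B_\pi\le\log M/(\eta n)$.*

*Proof.* Drop the subscript $\pi$. By independence, $u\le e^{u-1}$ and (12),
$$\begin{aligned}\mathbb Ee^{\eta nB}&=e^{-\eta n\mathbb Ey}\,\big(\mathbb Ee^{\eta f-q\eta\psi}\big)^n\big(\mathbb Ee^{-q\eta\psi}\big)^m\\&\le\exp\Big(-\eta n\,\mathbb Ey+N\,\mathbb E\big[(1-q+qe^{\eta f})e^{-q\eta\psi}-1\big]\Big)\le1 .\end{aligned}$$
Sum over $\pi$ and apply Jensen's inequality. ∎

### C.1 Proof of Proposition 5.1

Write $F=F_1(r)$. We may assume $F<1$, since regret is at most $1$. Then $\varepsilon(rt_r)<1$, and Lemma A.1 gives $rC/g(W)=F$. Take
$$\eta=\frac{\log r}W,\qquad f_\pi=y_\pi=\frac{\pi\,|c|}{\max(\nu,\pi_0)},\qquad\psi_\pi=\frac{r\,w_\pi\,g(w_\pi)}{g(W)} .$$
Since $0\le y\le w$, Lemma A.1 gives $\psi\ge ry\min\{1,y/W\}$.

We verify (12). Suppose first that $y\le W$. The function $(e^u-1-u)/u^2$ is increasing for $u>0$, so
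$$e^{\eta y}-1-\eta y\le\frac{y^2}{W^2}(r-1-\log r)\le\frac{y^2}{W^2}\,r\log r\le\eta\psi .$$
Therefore $1-q+qe^{\eta y}\le1+q\eta y+q\eta\psi\le(1+q\eta y)e^{q\eta\psi}$.

The case $y>W$ cannot occur in part (b), where $y\le1/\nu=W$. In part (a) we have $qr\ge1$, so $y>W$ implies $1-q+qe^{\eta y}\le e^{\eta y}\le e^{q\eta\psi}$. This proves (12), and Lemma C.1 gives $\mathbb E\max B_\pi\le W/t_r=F$.

Costs are nonpositive, so $R(\pi)\le-\mathbb Ey_\pi$ for every $\pi$. Writing $\Omega=r\hat D_g/g(W)$, we obtain
$$R(\hat\pi)\le\hat R_\nu(\hat\pi)+\Omega(\hat\pi)+\max_\pi B_\pi\le\hat R_\nu(\pi^\star)+\Omega(\pi^\star)+\max_\pi B_\pi .$$
Since $\mathbb E\,\Omega(\pi^\star)\le F$, it follows that
$$\mathbb E\,\mathrm{Reg}(\hat\pi)\le2F+\mathbb E\big[w_{\pi^\star}\mathbf 1\{\pi_0<\nu\}\big].$$
This proves (a).

For (b), the event $\{\pi_0<\nu\}$ has logging probability at most $k\nu$. For every $\tau>0$, the last expectation is therefore at most $\tau k\nu+C/g(\tau)$. Choose $\tau=F^2t_r/k$, so that $\tau k\nu=F$. Since $\kappa(t_r/k)\le F<1$, Lemma A.1 gives $Fg(\tau)\ge C$. The expectation is thus at most $2F$. ∎

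### C.2 Proof of Theorem 5.2

*Case 1: $F_1(\bar r)>F_2(\bar r)$.* Let $r$ be the smallest point of $[2,\bar r]$ with $F_1(r)\ge F_2(r)$. If $r>2$, continuity gives $F_1(r)=F_2(r)\le\Gamma$. If $r=2$, then $F_1(2)\le2\varepsilon(t_2)\le2\Gamma$ by (4). Proposition 5.1(b) gives expected regret at most $8\Gamma$.

*Case 2: $F_1(\bar r)\le F_2(\bar r)$ and $\bar r=2+m/n$.* Here $\bar r\ge N/n$, so Proposition 5.1(a) gives expected regret at most $2F_1(\bar r)\le2\Gamma$.

*Case 3: $F_1(\bar r)\le F_2(\bar r)$ and $\bar r=M<2+m/n$.* Put $u=\varepsilon(Mn)$ and $W=Mnu$. Then $Mu=F_1(M)\le\Gamma\le1$, so $u<1$. Take $\nu=0$, and let $\Omega$ be zero on covered policies and infinite on the others.

By Lemma A.1, every covered policy satisfies $\mathbb E[w\min\{1,w/W\}]\le C/g(W)=u$. Split $w|c|$ according to whether $w\le W$. The first part has variance at most $Wu$. The second is nonnegative and has mean at most $u$. Since $\hat R_0(\pi^\star)$ is unbiased,
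$$\mathbb E\,\mathrm{Reg}(\hat\pi)\le\mathbb E\max_{\pi\text{ covered}}\big(R(\pi)-\hat R_0(\pi)\big)\le\sqrt{\frac{MWu}n}+Mu=2Mu\le2\Gamma .$$

Theorem 4.1 supplies the matching lower bound. ∎

### C.3 Proof of Theorem 5.3

We may assume $\varepsilon(t)<1$, so that $C/g(W)=\varepsilon(t)$. In Lemma C.1, take
$$\eta=2/W,\qquad f=-w(1+c),\qquad y=w|c|,\qquad\psi=-(w-w^2/W)_+ .$$
Put $\alpha=-\eta f\ge0$ and $\beta=\eta y\ge0$, so that $\alpha+\beta=\eta w$. The quantity
$$\log(1-q+qe^{-\alpha})-\log(1+q\beta)$$
is nonpositive. It is also at most
$$q\Big(-\alpha+\frac{\alpha^2}2\Big)-q\Big(\beta-\frac{\beta^2}2\Big)\le q\Big(-\eta w+\frac{\eta^2w^2}2\Big).$$
It is therefore at most $q\eta\psi$, which is (12). Hence $\mathbb E\max B_\pi\le W/(2t)=\varepsilon(t)/2$.

Let $\hat J(\pi)$ denote the objective (3). For every $\pi$, $R(\pi)\le-\mathbb Ey_\pi=\hat J(\pi)+B_\pi$. Thus $R(\hat\pi)\le\hat J(\pi^\star)+\max B_\pi$. Finally, $\mathbb Ew_{\pi^\star}=1$ and Lemma A.1 give
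$$\mathbb E\hat J(\pi^\star)=R(\pi^\star)+\mathbb E\big[w_{\pi^\star}\min\{1,w_{\pi^\star}/W\}\big]\le R(\pi^\star)+\varepsilon(t).$$
Adding the two bounds completes the proof. ∎

## D Proofs and Details of Section 6

*Proof of Corollary 6.1.* For $g(u)=u$, we have $\varepsilon(t)=\min\{1,(C/t)^{1/2}\}$ and $\kappa(t)=\min\{1,(C/t)^{1/3}\}$. Substituting into (2) gives the general formula. We use below that, on any interval $[2,r_0]$, the function $r/\log r$ is at most $2r_0/\log r_0$.

For (a), the case $m\le n$ has $\bar r\le3$. If $m=\lceil n^{1+a}\rceil$ with $a\le1/3$, the choice $r=n^a$ gives the lower bound. The square-root term gives the upper bound, since $\bar r\asymp n^a$. If $m\ge n^{4/3}$, take $r=n^{1/3}$ for the lower bound. For the upper bound, use the square-root term when $r\le n^{1/3}$. Otherwise use the cube-root term, in which $\log_rn\le3$.

For (b), $k\ge n$ makes the cube-root term at least $1$. Hence $\Gamma\asymp\min\{1,\sqrt{C\bar r\log_{\bar r}M/n}\}$, and it remains to set $\bar r=2$ or $\bar r=M$. ∎

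*Proof of Corollary 6.2.* Take $g(u)=\log(1+u)$. By (1), we may apply Theorem 4.1 with $C=3\ge2\log3$ for the lower bound, and Theorem 5.2 with $C=4$ for the upper bound. For $t>1$, the definition of $\varepsilon$ and the inequality $\varepsilon(t)\ge t^{-1/2}$ give
$$\min\Big\{1,\frac C{\log(1+t)}\Big\}\le\varepsilon(t)\le\frac{2C}{\log t}.$$
For $2\le r\le M\le n$, we have $n/\log_2n\le rt_r\le n^2$, so $F_1(r)\asymp r/\log n$. Also $t_r/k\le1$, so $F_2(r)=1$. Therefore $\Gamma\asymp\min\{1,\bar r/\log n\}$. Since $M\ge\log n$, this is of order $\min\{1,(1+m/n)/\log n\}$. ∎
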